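# A Short Proof of the Convergence Rates for Curve Forecasting by Predictive Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the convergence rates that Kargin and Onatski obtained for the predictive factor estimator of a functional autoregression. The proof rests on a deterministic inequality: in the uniform norm, the rank-$k$ estimator is close to every operator of rank at most $k$ that nearly solves the regularized normal equation.

Applying the inequality to one explicit non-random operator, we obtain both the almost sure rate of estimation and the mean square rate of forecasting from the same sample. No splitting of the sample is needed, and no assumption is added. The forecasting bound holds without its logarithmic factor.

KEY WORDS: Functional autoregression; Predictive factor; Reduced-rank regression; Ridge regularization; Convergence rate

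# 1 Introduction

A standard model for a time series of curves, treated at length by Bosq (2000), is the autoregression

$$f_{t+1}=\rho f_t+\varepsilon_{t+1}. \tag{1}$$

The curves $f_t$ lie in a Hilbert space, the innovations $\varepsilon_t$ are i.i.d. and centered, and $\rho$ is an unknown bounded operator. A forecaster who has seen $f_1,\dots,f_n$ would like to come as close as possible to $\rho f_n$.

For this purpose, Kargin and Onatski (2008), henceforth KO, introduced the predictive factor estimator $\hat\rho_{\alpha,k}$, where $\alpha$ is a regularization parameter and $k$ bounds the rank. Their main result has two parts. Their Theorem 3 says that the estimation error, in the seminorm relevant for prediction, is almost surely $o(n^{-1/12}\log^\beta n)$ for every $\beta>1/2$. Their Theorem 4 says that $E\|(\hat\rho_{\alpha,k}-\rho)f_n\|^2=O(n^{-1/6}\log^{2\beta}n)$. The second part is the harder one, because the estimator depends on the curve to which it is applied.

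Our idea is to place a non-random operator $A$ of rank at most $k$ between $\rho$ and its estimator. The difference $\rho-A$ is small only in the prediction seminorm, but it is non-random. The difference $\hat\rho_{\alpha,k}-A$ is random, but it is small in the uniform norm. In neither term does the dependence on $f_n$ matter.

The argument is organized in two theorems. Theorem 1 is the deterministic inequality that controls $\hat\rho_{\alpha,k}-A$. Theorem 2 contains Theorems 3 and 4 of KO.

Several ingredients have a history. The proof of Theorem 1 joins two familiar devices. One is that truncating a singular value decomposition at rank $k$ at most doubles the distance to any operator of rank $k$. This follows from the Eckart–Young–Mirsky theorem (Mirsky, 1960), and arguments of this kind are used, for example, by Achlioptas and McSherry (2007). The other is to compare a ridge estimator with its population version through the normal equation, as in Smale and Zhou (2007). Our bias calculation is a truncated form of KO's Lemma 2. The rates for empirical covariances in our Lemma 1 are due to Bosq (2000, Chapter 4), and we include a proof.

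We know of no proof of KO's rates, under their assumptions, other than the original. Estimators of the same form were later studied as reduced-rank ridge regression by Mukherjee and Zhu (2011), and for Koopman operators by Kostic et al. (2022, 2023). The closest error analysis is that of Kostic et al. (2023). It assumes bounded observations and a gap between singular values, and it uses perturbation theory for spectral projectors. For model (1), Caponera and Panaretos (2022), Zhao (2026), and Mas and Roche (2026) obtain rates for Tikhonov estimators, in the last case minimax prediction rates. These three papers impose additional regularity conditions, and their estimators have no rank constraint.

Section 2 defines the estimator and states the theorems. Section 3 compares our proof with the original one, and Section 4 concludes. Complete proofs are in the Appendix.

# 2 The estimator and its convergence

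Let $H$ be a real, separable, infinite-dimensional Hilbert space, such as $L^2[0,\bar X]$. We write $|u\rangle\langle v|$ for the operator $g\mapsto\langle v,g\rangle u$. All operators are bounded. The adjoint, the uniform norm and the Hilbert–Schmidt norm of $X$ are denoted by $X'$, $\|X\|$ and $\|X\|_2$. We work under KO's assumption.

**Assumption 1** *The process $\{f_t,\ t\in\mathbb Z\}$ is a strictly stationary solution of (1) with i.i.d. centered innovations. Moreover, $E\|f_t\|^4<\infty$, and some positive power of $\rho$ has uniform norm less than one.*

Under this assumption $\|\rho^t\|$ decays geometrically, and iterating (1) gives $f_t=\sum_{i\ge0}\rho^i\varepsilon_{t-i}$. Hence $f_t$ is centered, and the innovations after time $t$ are independent of $\{f_s,\ s\le t\}$.

**Notation 1** *The covariance and cross-covariance operators are $\Gamma=E|f_t\rangle\langle f_t|$ and $F=E|f_{t+1}\rangle\langle f_t|=\rho\Gamma$. For $n\ge2$ and $\alpha>0$, put*

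$$\hat\Gamma=\frac1n\sum_{t=1}^n|f_t\rangle\langle f_t|,\qquad \hat F=\frac1{n-1}\sum_{t=1}^{n-1}|f_{t+1}\rangle\langle f_t|,\qquad \hat\Gamma_\alpha=\hat\Gamma+\alpha I.$$

Errors are measured in the prediction seminorm, defined by $\|X\|_{\Gamma,2}^2=\operatorname{tr}(X\Gamma X')$. Note that $\operatorname{tr}\Gamma=E\|f_t\|^2<\infty$, and that

$$\|X\|_{\Gamma,2}^2\le\|X\|^2\operatorname{tr}\Gamma\ \text{ for every }X,\qquad \|X\|_{\Gamma,2}^2=E\|Xf_t\|^2\ \text{ for non-random }X. \tag{2}$$

**Definition 1** *Let $\hat x_1,\hat x_2,\dots$ be orthonormal eigenfunctions of $\hat\Gamma_\alpha^{-1/2}\hat F'\hat F\hat\Gamma_\alpha^{-1/2}$ for its eigenvalues $\hat\sigma_1^2\ge\hat\sigma_2^2\ge\dots\ge0$, listed with multiplicity. Put $\hat b_i=\hat\Gamma_\alpha^{-1/2}\hat x_i$. The **predictive factor estimator** is*

$$\hat\rho_{\alpha,k}=\sum_{i=1}^k|\hat F\hat b_i\rangle\langle\hat b_i|.$$

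If eigenvalues are tied, any measurable choice of eigenfunctions is allowed. Our first theorem holds for arbitrary data and does not use the model.

**Theorem 1** *For all $n\ge2$, $\alpha>0$ and $k\ge1$:*

*(a) $\|\hat\rho_{\alpha,k}-A\|\le2\alpha^{-1}\|\hat F-A\hat\Gamma_\alpha\|$ for every operator $A$ of rank at most $k$;*

*(b) $\|\hat\rho_{\alpha,k}\|^2\le4\alpha^{-1}\|\hat\Gamma\|$.*

The point of (a) is that $A$ is arbitrary. It need not be built from the population predictive factors, so we never have to ask whether the estimated factors converge. We may choose whichever $A$ makes the residual $\hat F-A\hat\Gamma_\alpha$ easy to compute. The crude bound (b) serves only to control bad samples when we take expectations.

**Theorem 2** *Suppose that Assumption 1 holds and $\|\rho\|_2<\infty$. Let $n^{1/6}\alpha_n$ lie between two positive constants, and let $k_n$ be integers with $k_n\ge Kn^{1/4}$ for some $K>0$. Then, as $n\to\infty$:*

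*(a) $\|\rho-\hat\rho_{\alpha_n,k_n}\|_{\Gamma,2}=o(n^{-1/12}\log^\beta n)$ almost surely, for every $\beta>1/2$;*

*(b) $E\|(\hat\rho_{\alpha_n,k_n}-\rho)f_n\|^2=O(n^{-1/6})$.*

Part (a) is KO's Theorem 3. Part (b) is their Theorem 4 without the factor $\log^{2\beta}n$. The expectation in (b) is over the whole sample, which is used both to estimate and to forecast. KO's restriction $k_n\le n$ is not needed.

# 3 Comparison with the original proof

KO first analyze the untruncated estimator $\hat F\hat\Gamma_\alpha^{-1}$. They split its error into four terms and compare $\hat\Gamma_\alpha^{1/2}$ with its population version by the van Hemmen–Ando inequality for operator square roots (their Lemmas 2–4). They then bound the effect of truncation by singular value inequalities and properties of trace ideals. Here these steps are replaced by Theorem 1(a) and the two computations (5) and (6) below. No operator square root is perturbed.

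For the forecast, KO build a second estimator from a shortened sample and split the error into three terms. They treat one term by a conditional trace formula (their Lemma 6). They treat another by proving that the two estimators are close (their Lemma 7). Here the whole construction is replaced by inequality (8) and the Cauchy–Schwarz inequality.

Inequality (8) also settles a point of rigor. Displays (15), (16) and (20) of KO's manuscript pass from almost sure rates to rates for expectations, which requires an integrability argument. Our bound holds for every sample with a non-random constant, and four moments suffice to integrate it.

Finally, KO quote the rates for the empirical covariances, whereas the Appendix proves them. Beyond elementary inequalities, our proof uses only the spectral theorem for compact self-adjoint operators.

# 4 Conclusion

Both convergence rates of the predictive factor method follow from the fact that the estimator is uniformly close to a non-random operator of low rank. That fact is checked by substituting the operator into the regularized normal equation. The serial dependence of the curves enters only through a law of large numbers for their covariances.

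# 5 Appendix

The letter $C$ denotes finite constants that may change from line to line. They may depend on the law of the process and on the constants in the conditions on $\alpha_n$ and $k_n$, but not on $n$ or on the sample.

## 5.1 Proof of Theorem 1

Put $S=\hat\Gamma_\alpha^{1/2}$ and $T=\hat FS^{-1}$, so that the $\hat x_i$ are eigenfunctions of $T'T$. Let $\Pi$ be the orthogonal projector onto the span of $\hat x_1,\dots,\hat x_k$. Then

$$\hat\rho_{\alpha,k}=T\Pi S^{-1},\qquad\|S^{-1}\|\le\alpha^{-1/2}. \tag{3}$$

**Proof of Theorem 1(a):** Since $AS$ has rank at most $k$, it annihilates a unit vector $v$ in the span of $\hat x_1,\dots,\hat x_{k+1}$. Therefore

$$\|T-T\Pi\|=\hat\sigma_{k+1}\le\|Tv\|\le\|T-AS\|,$$

and the triangle inequality gives $\|T\Pi-AS\|\le2\|T-AS\|$. The claim now follows from (3) and the identities

$$\hat\rho_{\alpha,k}-A=(T\Pi-AS)S^{-1},\qquad T-AS=(\hat F-A\hat\Gamma_\alpha)S^{-1}.$$

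QED.

**Proof of Theorem 1(b):** For $u,v\in H$, the Cauchy–Schwarz inequality applied to the sum defining $\hat F$ gives

$$|\langle u,\hat Fv\rangle|\le\frac n{n-1}\langle u,\hat\Gamma u\rangle^{1/2}\langle v,\hat\Gamma v\rangle^{1/2}\le2\|\hat\Gamma\|^{1/2}\|u\|\,\|Sv\|.$$

Thus $\|T\|\le2\|\hat\Gamma\|^{1/2}$, and the claim follows from (3). QED.

## 5.2 Proof of Theorem 2

Put $\delta_n=\|\hat\Gamma-\Gamma\|+\|\hat F-F\|$.

**Lemma 1** *Under Assumption 1, $E\delta_n^2\le C/n$. Also, $\delta_n=o(n^{-1/4}\log^\beta n)$ almost surely for every $\beta>1/2$.*

**Proof:** Fix $j\in\{0,1\}$, and let

$$W_t=|f_{t+j}\rangle\langle f_t|-\rho^j\Gamma,\qquad V_m=W_1+\dots+W_m.$$

Then $\hat\Gamma-\Gamma=V_n/n$ if $j=0$, and $\hat F-F=V_{n-1}/(n-1)$ if $j=1$. So it suffices to prove both rates for $\|V_m\|_2/m$.

The sequence $W_t$ is stationary, centered and square-integrable in the Hilbert space of Hilbert–Schmidt operators. For $t\ge1$, the curve $f_t-\rho^{t-1}f_1$ is centered and depends only on innovations after time 1. Hence $E(W_t\mid f_0,f_1)$ equals $|\rho^{t+j-1}f_1\rangle\langle\rho^{t-1}f_1|$ plus a non-random operator. Since $EW_t=0$, this means that

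$$E(W_t\mid f_0,f_1)=\rho^{t+j-1}\big(|f_1\rangle\langle f_1|-\Gamma\big)(\rho^{t-1})'.$$

As $W_0$ is a function of $(f_0,f_1)$, we get $|E\operatorname{tr}(W_0'W_t)|\le C\|\rho^{t-1}\|^2$. These covariances are summable, so $E\|V_m\|_2^2\le Cm$. This is the first rate.

For the second rate we use the classical subsequence of squares. If $r^2\le m<(r+1)^2$, then

$$\|V_m\|_2\le M_r:=\|V_{r^2}\|_2+\sum_{t=r^2+1}^{r^2+2r}\|W_t\|_2.$$

By Minkowski's inequality, $EM_r^2\le Cr^2$. Hence the series $\sum_{r\ge2}M_r^2/(r^3\log^{2\beta}r)$ has finite expectation, and its terms tend to zero almost surely. It follows that $\|V_m\|_2=o(m^{3/4}\log^\beta m)$ almost surely. QED.

From now on we write $\alpha$, $k$ and $\hat\rho$ for $\alpha_n$, $k_n$ and $\hat\rho_{\alpha_n,k_n}$. Let $\Gamma=\sum_i\lambda_i|e_i\rangle\langle e_i|$, with orthonormal $e_i$ and $\lambda_1\ge\lambda_2\ge\dots\ge0$. Note that $\lambda_{k+1}\le k^{-1}\operatorname{tr}\Gamma\le Cn^{-1/4}$. Define

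$$A=\rho\sum_{i\le k}\frac{\lambda_i}{\lambda_i+\alpha}\,|e_i\rangle\langle e_i|. \tag{4}$$

This operator is non-random, has rank at most $k$, and satisfies $\|A\|\le\|\rho\|$. It is close to $\rho$ in the prediction seminorm:

$$\|\rho-A\|_{\Gamma,2}^2=\sum_{i\le k}\frac{\alpha^2\lambda_i}{(\lambda_i+\alpha)^2}\|\rho e_i\|^2+\sum_{i>k}\lambda_i\|\rho e_i\|^2\le(\alpha+\lambda_{k+1})\|\rho\|_2^2\le Cn^{-1/6}. \tag{5}$$

Since $F=\rho\Gamma$ and $A(\Gamma+\alpha I)=\rho\sum_{i\le k}\lambda_i|e_i\rangle\langle e_i|$, its residual is

$$\hat F-A\hat\Gamma_\alpha=(\hat F-F)-A(\hat\Gamma-\Gamma)+\rho\sum_{i>k}\lambda_i|e_i\rangle\langle e_i|. \tag{6}$$

The right side has uniform norm at most $C(\delta_n+\lambda_{k+1})$. By Theorem 1(a), therefore,

$$\|\hat\rho-A\|\le C\big(n^{1/6}\delta_n+n^{-1/12}\big). \tag{7}$$

**Proof of Theorem 2(a):** By (2), (5) and (7),

$$\|\rho-\hat\rho\|_{\Gamma,2}\le\|\rho-A\|_{\Gamma,2}+(\operatorname{tr}\Gamma)^{1/2}\|\hat\rho-A\|\le C\big(n^{1/6}\delta_n+n^{-1/12}\big).$$

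By Lemma 1, this is $o(n^{-1/12}\log^\beta n)$ almost surely. QED.

**Proof of Theorem 2(b):** For every sample,

$$\|\hat\rho-A\|^2\le C\big(n^{1/3}\delta_n+n^{-1/6}\big). \tag{8}$$

If $\delta_n\le1$, this follows by squaring (7). If $\delta_n>1$, it follows from Theorem 1(b), which gives

$$\|\hat\rho-A\|^2\le8\alpha^{-1}(\|\Gamma\|+\delta_n)+2\|\rho\|^2\le Cn^{1/6}\delta_n.$$

Since $A$ is non-random, (2), (5) and (8) yield

$$E\|(\hat\rho-\rho)f_n\|^2\le2\|\rho-A\|_{\Gamma,2}^2+2E\big(\|\hat\rho-A\|^2\|f_n\|^2\big)\le Cn^{-1/6}+Cn^{1/3}E\big(\delta_n\|f_n\|^2\big).$$

By the Cauchy–Schwarz inequality and Lemma 1, the last expectation is at most $(E\delta_n^2)^{1/2}(E\|f_n\|^4)^{1/2}\le Cn^{-1/2}$. Hence the right side is $O(n^{-1/6})$. QED.
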